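# A round lower bound for all distributed second order methods, even with nearly diagonal Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hessian inversion-free methods for distributed consensus optimization compute Newton directions by Jacobi iterations, which invert only diagonal entries. We ask how much communication can be saved when these iterations work best: every local Hessian, at every point, is within a factor $\omega$ of its own diagonal. Newton systems are then easy, whatever the condition number $\kappa$. We prove that the optimization problem nevertheless requires $\Omega(D\kappa^{\theta/2}\ln(1/\epsilon))$ rounds on every network of diameter $D$, where $\theta=(\sqrt\omega-1)/(\sqrt\omega+1)$. The bound holds for all randomized protocols, with unlimited local computation and with messages whose length may be exponential in the dimension. It is polynomial in $\kappa$ for every fixed $\omega>1$. For $\omega\ge\ln^2\kappa$ it equals $\Omega(D\sqrt\kappa\ln(1/\epsilon))$, so the accelerated gradient method is optimal up to a constant, even against methods that exchange full Hessians. We also show that the exponent must tend to zero as $\omega\to1$, and that row diagonal dominance makes the dependence on $\kappa$ logarithmic.

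**Index Terms.** Distributed optimization, inexact Newton, Jacobi method, communication complexity, lower bounds.

## I. Introduction

A network of $N$ agents has to solve
$$\min_{y\in\mathbb R^n}F(y):=\sum_{i=1}^N f_i(y),\tag{1}$$
where the smooth, strongly convex cost $f_i$ is known only to agent $i$. Let $D$ be the diameter of the network and $\kappa$ the condition number of $F$. The accelerated gradient method, run over a spanning tree, reaches relative accuracy $\epsilon$ in $O(D\sqrt\kappa\ln(1/\epsilon))$ communication rounds [10], [22]. Gossip methods with analogous bounds are given in [10], [11].

Distributed second order methods try to weaken this dependence on $\kappa$. ESOM [2] inverts the local Hessians. The INDO method of Jakovetić, Krejić and Krklec Jerinkić [1] replaces these inversions by Jacobi overrelaxation, and in their experiments it needs about as many rounds as ESOM. Diagonal or iterative approximations of the Newton step are also used in [3]–[5], and diagonal scaling of a single linear system is studied in [9]. Other Newton-type methods have fast local rates [6], exploit similarity of the costs [7], or have global rates governed by the Lipschitz constant of the Hessian [8].

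The results of [1] lead to the following question. Suppose that the diagonal approximates every local Hessian well, everywhere. Then a few Jacobi iterations give an accurate global Newton direction. Can (1) be solved in a number of rounds that is essentially independent of $\kappa$?

The known lower bounds do not answer this. The bounds of [10], [12] restrict the iterates to certain linear spans, and recent bounds such as [13] also work in an oracle model. The hard instances of [10], [12] are quadratics that remain ill conditioned after Jacobi scaling. They can also be solved in $O(D)$ rounds if the nodes send their Hessians. Second order oracle bounds [14], [15] do not apply to a node that knows its own cost completely. Bounds without structural restrictions are known for a single round [12], for the total number of bits [16], [17], and for round and communication tradeoffs in linear programming [18]. We know of no earlier bound of order $\sqrt\kappa\ln(1/\epsilon)$ on the rounds of protocols that may exchange Hessians, even without a condition on the diagonals.

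We answer the question negatively by encoding a pointer chasing problem in the solution of (1). Each cost is obtained from a separable function by minimizing over hidden variables. This keeps its Hessian nearly diagonal however complicated the constraints on the hidden variables are. One group of nodes can lower the curvature of a set of coordinates chosen from a private list. The other group routes a flow through such sets, and the flow is cheap only where the curvature is low. The optimal flow follows the pointers, and we compute the minimizer exactly.

Several ingredients are borrowed. Pointer chasing bounds go back to [19], [20] and were applied to networks in [21]. The geometric decay of the solution follows Nesterov's example [22], and placing its two halves at distant nodes follows [10]. Weighted squares with optimized weights appear in Calderón products [23] and in structured sparsity [24].

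The main contribution is Theorem 3.1, a lower bound for arbitrary protocols. It is tight up to a constant when the Hessians are within a factor $\ln^2\kappa$ of their diagonals. For a constant factor it gives a positive power of $\kappa$, and we do not determine the best power.

Section II states the model. Section III constructs the costs and proves the lower bound. Section IV gives two upper bounds. Section V compares the results with existing methods, and Section VI concludes. The Appendix proves the pointer chasing lemma.

## II. Preliminaries

We write $\|\cdot\|$ for the 2-norm, $[P]=\{1,\dots,P\}$, and $\mathbf 1_S$ for the indicator vector of a set $S$. The diagonal part of a matrix $H$ is $\operatorname{diag}(H)$. The solution of (1) is $y^*$.

**A1.** The network is a connected undirected graph operating in synchronous rounds. In each round, each node sends at most $B$ bits to each neighbor, where $B\ge1$. The messages and the output of a node are arbitrary functions of its own cost, the messages it has received, and a shared random seed.

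The graph and all problem parameters are public. A protocol is *$\epsilon$-accurate* on an instance if a designated node outputs $\hat y$ with $\|\hat y-y^*\|\le\epsilon\|y^*\|$ with probability at least $1/2$. The next two assumptions are those of [1].

**A2.** Each $f_i$ is twice continuously differentiable, and $mI\preceq\nabla^2f_i(y)\preceq MI$ for all $y$, with $0<m\le M$.

**A3.** Each $\nabla^2 f_i$ is Lipschitz continuous with constant $L$.

The last assumption says that the Hessians are nearly diagonal.

**A4.** For some $\omega>1$, every matrix $H=\nabla^2f_i(y)$ satisfies
$$\omega^{-1}\operatorname{diag}(H)\preceq H\preceq\omega\operatorname{diag}(H).\tag{2}$$

Condition (2) defines a closed convex cone that contains $I$. It therefore passes to sums and averages, and in particular to $\nabla^2F$. The Jacobi iteration matrix of every Newton system for $F$ then has spectral radius at most $\omega-1$.

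We need one fact from communication complexity. In an *exchange*, two players simultaneously send each other a message that depends on their own input and on earlier exchanges. The lemma is a variant of the bounds in [19], [20], and is proved in the Appendix.

**Lemma 2.1.** *Let $g_1,\dots,g_J:[P]\to[P]$ be independent uniformly random maps. Player 1 holds those with odd index and player 2 the others. Set $w_0=1$ and $w_j=g_j(w_{j-1})$. Consider a deterministic protocol with $r$ exchanges whose transcript takes at most $e^{H_0}$ values. If $r<j\le J$ and $\hat w$ is a function of the transcript, then*
$$\Pr(\hat w=w_j)\le\frac1P+J\sqrt{\frac{H_0+J\ln P}{2P}}.$$

## III. Lower bound on the number of rounds

Fix two sets of nodes $V_1,V_2$, each with at least $\nu N$ elements, at graph distance $\Delta\ge1$ from each other. Put
$$K=\nu\Big(\frac Mm-1\Big),\quad s=\sqrt\omega,\quad\theta=\frac{s-1}{s+1},\quad\gamma=\frac{\omega-1}{\omega+1},\quad\Gamma=K^{\theta/2}\ln\frac1\epsilon .$$
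Throughout this section we assume
$$(K/4)^\theta\ge64,\qquad 0<\epsilon\le1/256.\tag{3}$$
In particular $K\ge256$. The first lemma is our source of functions that satisfy (2).

**Lemma 3.1.** *Let $u(x,z)$ be twice continuously differentiable on $\mathbb R\times(0,\infty)$. Suppose that $u_{xx}\ge0$, that $u_{zz}>0$ for $x\neq0$, and that*
$$u_{xz}^2\le(1-1/\omega)\,u_{xx}u_{zz}.\tag{4}$$
*Let $Z\subset(0,\infty)^n\times\mathbb R$ be nonempty, compact and convex, with $u_{xx}(x,z_j)\le K$ for all $x$, $j$ and $(z,c)\in Z$. Then*
$$h(y)=\min_{(z,c)\in Z}\Big\{\sum_{j=1}^nu(y_j,z_j)+c\Big\}\tag{5}$$
*is convex, $\nabla h$ is $K$-Lipschitz, and $\nabla^2h(y)$ satisfies (2) for almost every $y$.*

*Proof.* By (4), for all real $d,e$,
$$u_{xx}d^2+2u_{xz}de+u_{zz}e^2\ge\omega^{-1}u_{xx}d^2.\tag{6}$$
Thus $u$ is convex, and so is $h$. The function $h-\frac K2\|\cdot\|^2$ is a minimum of concave functions, hence concave. It follows that $\nabla h$ exists and is $K$-Lipschitz, so it is differentiable almost everywhere.

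Fix a point $y$ with no zero entry at which $H=\nabla^2h(y)$ exists. The minimizer $(z,c)$ in (5) is unique, by strict convexity in $z$. Let $g_j=u_x(y_j,z_j)$, and let $E$ be the diagonal matrix with entries $u_{xx}(y_j,z_j)$. Keeping $(z,c)$ fixed gives
$$h(y+d)\le h(y)+g^Td+\tfrac12d^TEd+o(\|d\|^2).$$
Now let $(z',c')$ be a minimizer at $y+d$. Compactness and uniqueness give $z'\to z$ as $d\to0$. Optimality at $y$ gives
$$\sum_ju_z(y_j,z_j)(z'_j-z_j)+c'-c\ge0 .$$
Expand each $u(y_j+d_j,z_j')$ around $(y_j,z_j)$ and apply (6) to the Lagrange remainder. This yields
$$h(y+d)\ge h(y)+g^Td+\tfrac1{2\omega}d^TEd-o(\|d\|^2).$$
Hence $\omega^{-1}E\preceq H\preceq E$. Taking diagonals gives $\omega^{-1}E\preceq\operatorname{diag}(H)\preceq E$, and the two relations imply (2). $\Box$

We apply the lemma to the two functions
$$\varphi(x,z)=\tfrac12x^2z^{-\gamma}\quad(z>0),\qquad
\psi(x,z)=\inf_{\xi>0}\Big\{\tfrac K2(x-\xi)^2+v(\xi,z)\Big\}\quad(z\ge0),$$
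where $v(\xi,z)=z^{s+1}\xi^{1-s}/(s-1)$.

**Lemma 3.2.**

*(i) On $\mathbb R\times(0,\infty)$, both $\varphi$ and $\psi$ are smooth and satisfy (4) and the sign conditions of Lemma 3.1. Moreover, $\varphi_{xx}=z^{-\gamma}$ and $\psi_{xx}\le K$.*

*(ii) On $\mathbb R\times[0,\infty)$, the function $\psi$ is convex and nonnegative, with $\psi(0,0)=0$. It is continuous and nondecreasing in $z$.*

*(iii) Let $\sigma,z>0$ and $\hat\sigma=\sigma K/(\sigma+K)$. There is $x>0$ with*
$$\sigma x+\psi_x(x,z)=0,\qquad\psi_z(x,z)=\frac{\hat\sigma^\theta z}{\theta},\qquad\sigma x^2=\frac K{\sigma+K}\,\hat\sigma^\theta z^2.\tag{7}$$

*Proof.* (i) We have $\varphi_{zz}=\frac12\gamma(\gamma+1)x^2z^{-\gamma-2}$ and $\varphi_{xz}^2=\frac{2\gamma}{1+\gamma}\varphi_{xx}\varphi_{zz}$, where $\frac{2\gamma}{1+\gamma}=1-1/\omega$. Next,
$$v_{\xi\xi}=sz^{s+1}\xi^{-s-1},\quad v_{\xi z}=-(s+1)z^s\xi^{-s},\quad v_{zz}=\tfrac{s(s+1)}{s-1}z^{s-1}\xi^{1-s},$$
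so $v_{\xi z}^2=(1-1/\omega)v_{\xi\xi}v_{zz}$. For $z>0$, the infimum defining $\psi$ is attained at the unique root $\xi$ of $K(x-\xi)=v_\xi$. This root is smooth in $(x,z)$, and $\psi_x=v_\xi$, $\psi_z=v_z$. With $\lambda=K/(K+v_{\xi\xi})$, implicit differentiation gives
$$\psi_{xx}=\lambda v_{\xi\xi}\le K,\qquad\psi_{xz}=\lambda v_{\xi z},\qquad\psi_{zz}=v_{zz}-\frac{v_{\xi z}^2}{K+v_{\xi\xi}}\ge\lambda v_{zz}>0.$$
These relations imply (4).

(ii) Convexity follows from that of $v$. Nonnegativity, monotonicity and $\psi(0,0)=0$ follow from the definition. As an infimum of continuous functions, $\psi$ is upper semicontinuous. Together with monotonicity, this gives continuity in $z$ at $z=0$.

(iii) Take $\xi=z\hat\sigma^{-1/(s+1)}$ and $x=K\xi/(\sigma+K)$. Then $K(x-\xi)=v_\xi=-\hat\sigma\xi=-\sigma x$. So $\xi$ attains the infimum, and the first equation holds. The other two follow from $v_z=z^s\xi^{1-s}/\theta$ and $\hat\sigma\xi^2=\hat\sigma^\theta z^2$. $\Box$

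We call the second argument of $\psi$ a *load* and $\psi_z$ its *price*. By (7), a load on a coordinate of curvature about $K$ is roughly $K^\theta$ times as expensive as the same load on a coordinate of curvature about 1.

We now fix the constants of the construction. The values of $\hat\sigma$ for $\sigma=2$ and $\sigma=K+1$ are
$$\tau=\frac{2K}{K+2},\qquad\tau'=\frac{K(K+1)}{2K+1}.$$
Let $A=(\tau'/\tau)^\theta$. Since $K/4\le\tau'/\tau\le K$, we have $64\le(K/4)^\theta\le A\le K^\theta$. Let $\rho\in(0,1)$ solve
$$A(1-\rho)^2=(1+3\rho)(3+\rho).\tag{8}$$
Then $\sqrt{3/A}\le1-\rho\le4/\sqrt A\le1/2$, and hence $1/\sqrt A\le\ln(1/\rho)\le\min\{6/\sqrt A,\ln 2\}$. Define
$$T_0=\Big\lfloor\frac{\ln(1/(16\epsilon))}{\ln(1/\rho)}\Big\rfloor,\qquad T=2T_0.$$
By (3), the numerator is at least $\max\{4\ln2,\frac12\ln(1/\epsilon)\}$. Using $\lfloor t\rfloor\ge4t/5$ for $t\ge4$, we get
$$T_0\ge4,\qquad\Gamma/30\le T_0\le\Gamma,\qquad\rho^{T_0}\ge16\epsilon.\tag{9}$$
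Further, let
$$P=(32BN^3T^5)^2,\qquad Q=\lceil12K^{1/\gamma}\rceil,\qquad q=\lceil9Q\ln P\rceil,$$
and for $k\ge1$ let
$$\ell_k=\frac{1+3\rho}4\rho^{k-1},\quad\ell_k'=\frac{1-\rho}4\rho^{k-1},\quad p_k=\frac{q\tau^\theta\ell_k}\theta,\quad p_k'=\frac{q(\tau')^\theta\ell'_k}\theta .$$
Equation (8) gives $p_k'=p_k(3+\rho)/(1-\rho)\ge p_k$. Therefore
$$\frac{p_k+p_k'}4=\frac{p_k}{1-\rho}=\sum_{l\ge k}p_l.\tag{10}$$

Choose words $c(1),\dots,c(P)\in[Q]^q$, any two of which agree in at most $2q/Q$ positions. Choose also words $e(1),\dots,e(P)\in\{0,1\}^q$, any two of which differ in at least $q/4$ positions. Such words exist. For independent uniform words, the Chernoff and Hoeffding bounds show that a given pair fails with probability at most $\exp(-q/(3Q))$ and $\exp(-q/8)$, respectively. Both are at most $P^{-3}$, and there are fewer than $P^2$ pairs in total.

The vector $y$ consists of $T$ blocks, each indexed by $[q]\times[Q]\times\{0,1\}$. Thus $n=2qQT$ for now. Within a block, define for $a,b\in[P]$
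$$S(a,b)=\{(i,c(a)_i,e(b)_i):i\in[q]\},\qquad U(a)=\{(i,c(a)_i,t):i\in[q],\ t\in\{0,1\}\}.$$
The set $S(a,b)$ is one half of $U(a)$.

**Construction of the costs**

**Input:** maps $\alpha_1,\dots,\alpha_T$ and $\beta_1,\dots,\beta_{T-1}$ from $[P]$ to $[P]$.

**S1.** Let $z_0=K^{-1/\gamma}$. Let $Z_1$ consist of the pairs $(z,0)$ such that, for each $k$, block $k$ of $z$ lies in the convex hull of the vectors
$$z_0\mathbf 1+(1-z_0)\mathbf 1_{S(a,\alpha_k(a))},\qquad a\in[P].$$
Define $h_1$ by (5), with $u=\varphi$ and $Z=Z_1$.

**S2.** A *route* is a sequence $(b'_1,\dots,b'_k)\in[P]^k$ with $0\le k\le T$. It determines $a_1'=1$ and $a'_{l+1}=\beta_l(b'_l)$. Its load vector equals

- $\mathbf 1_{S(a_l',b_l')}$ in each block $l\le k$;
- $\frac14\mathbf 1_{U(a'_{k+1})}$ in block $k+1$, if $k<T$;
- zero in the remaining blocks.

Its *fee* is $p_{T+1}/(1-\rho)$ if $k=T$, and zero otherwise.

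**S3.** Let $Z_2$ be the convex hull of the pairs (load vector, fee) of all routes. Define $h_2$ by (5), with $u=\psi$ and $Z=Z_2$.

The function $h_1$ depends only on the maps $\alpha_k$, and $h_2$ only on the maps $\beta_k$. Together the maps determine the pointers
$$a_1=1,\qquad b_k=\alpha_k(a_k),\qquad a_{k+1}=\beta_k(b_k).$$

Let $x_k$ and $x_k'$ be the numbers given by Lemma 3.2(iii) for $(\sigma,z)=(2,\ell_k)$ and $(K+1,\ell_k')$, respectively. They do not depend on the input, and $x_k=\rho^{k-1}x_1$. By (7) and (8),
$$\frac{K(x_k')^2}{x_k^2}\le2A\Big(\frac{\ell_k'}{\ell_k}\Big)^2=\frac{2(3+\rho)}{1+3\rho}\le6.\tag{11}$$
Define the block vectors
$$X_k(a,b)=x_k\mathbf 1_{S(a,b)}+x_k'\mathbf 1_{U(a)\setminus S(a,b)}.$$

**Lemma 3.3.** *The minimizer of $\Phi(y)=\frac12\|y\|^2+h_1(y)+h_2(y)$ is the vector $y^\circ$ whose $k$-th block is $X_k(a_k,b_k)$.*

*Proof.* We minimize the jointly convex function
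$$\tfrac12\|y\|^2+\sum_j\varphi(y_j,z_j^{(1)})+\sum_j\psi(y_j,z_j^{(2)})+c$$
over $y$, $(z^{(1)},0)\in Z_1$ and $(z^{(2)},c)\in Z_2$. It suffices to verify the first order conditions at one point.

Take $y=y^\circ$. In block $k$ of $z^{(1)}$, take the vector of S1 with $a=a_k$. Call the routes $(b_1,\dots,b_k)$, $0\le k\le T$, *true*. Let $(z^{(2)},c)$ be the mixture of the true routes with weights $(1-\rho)\rho^k$ for $k<T$ and $\rho^T$ for $k=T$. The routes of length at least $k$ have total weight $\rho^k$. So the entries of block $k$ are as follows.

| Coordinates | $y_j$ | $z_j^{(1)}$ | $1+\varphi_{xx}$ | $z_j^{(2)}$ | Price |
|---|---|---|---|---|---|
| $S(a_k,b_k)$ | $x_k$ | $1$ | $2$ | $\ell_k$ | $p_k/q$ |
| $U(a_k)\setminus S(a_k,b_k)$ | $x_k'$ | $z_0$ | $K+1$ | $\ell_k'$ | $p_k'/q$ |
| all others | $0$ | $z_0$ | $K+1$ | $0$ | $0$ |

In the last row we use the subgradient $(0,0)$ of $\psi$ at the origin. It is valid because $\psi\ge0=\psi(0,0)$.

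*Condition for $y$.* In the first two rows, the derivative in $y_j$ vanishes by (7). In the last row every term of the derivative is zero.

*Condition for $z^{(1)}$.* Give coordinate $j$ the weight
$$-\tfrac2\gamma\varphi_z=y_j^2\,(z_j^{(1)})^{-\gamma-1}.$$
We must show that $S(a_k,b_k)$ has the largest weight among the sets $S(a,\alpha_k(a))$ of block $k$. Its weight is $qx_k^2$. By (11), every coordinate of $U(a_k)$ has weight at most $6K^{1/\gamma}x_k^2$, and all other coordinates have weight zero. For $a\ne a_k$, the set $S(a,\alpha_k(a))$ meets $U(a_k)$ in at most $2q/Q$ coordinates. Its weight is therefore at most $12K^{1/\gamma}qx_k^2/Q\le qx_k^2$.

*Condition for $(z^{(2)},c)$.* Charge each route its fee plus the inner product of its load vector with the prices. We must show that every true route has the smallest charge.

The true route of length $k<T$ is charged $\sum_{l\le k}p_l+(p_{k+1}+p_{k+1}')/4$. By (10), this equals $p_1/(1-\rho)$. The true route of length $T$ has the same charge, by the choice of the fee.

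Any other route has a first index $k$ with $b_k'\ne b_k$, and then $a_k'=a_k$. The set $S(a_k,b_k')$ lies in $U(a_k)$, and at least a quarter of it lies outside $S(a_k,b_k)$. Since $p_k'\ge p_k$, block $k$ contributes at least $(3p_k+p_k')/4\ge\sum_{l\ge k}p_l$. The earlier blocks contribute $\sum_{l<k}p_l$, and all remaining contributions are nonnegative. So the charge is at least $p_1/(1-\rho)$.

All three conditions hold. The minimizer is unique because $\Phi$ is strongly convex. $\Box$

Next we smooth $h_1,h_2$ and distribute them over the network.

**Lemma 3.4.** *There are costs $f_i$ satisfying A2–A4 with the following properties.*

*(i) The costs on $V_1$ depend only on the maps $\alpha_k$, those on $V_2$ only on the maps $\beta_k$, and the others on neither.*

*(ii) $\|y^*-y^\circ\|\le\epsilon\|y^\circ\|$.*

*(iii) $NmI\preceq\nabla^2F\preceq Nm(2K+1)I$, and $L\le4MK\sqrt n/(\epsilon\|y^*\|)$.*

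*Proof.* Note that $\|y^\circ\|$ is the same for all inputs. For $\eta>0$, let $h_2^\eta$ be defined by (5) with $u=\psi$ and $Z=Z_2+(\eta\mathbf 1,0)$. Lemma 3.1 applies to both $h_1$ and $h_2^\eta$.

Let $y^\eta$ minimize $\Phi^\eta=\frac12\|\cdot\|^2+h_1+h_2^\eta$. By Lemma 3.2(ii), $\Phi^\eta\ge\Phi$, and $\Phi^\eta\to\Phi$ pointwise as $\eta\to0$. Hence
$$\tfrac12\|y^\eta-y^\circ\|^2\le\Phi(y^\eta)-\Phi(y^\circ)\le\Phi^\eta(y^\circ)-\Phi(y^\circ)\to0.$$
There are finitely many inputs, so a single $\eta$ gives $\|y^\eta-y^\circ\|\le\epsilon\|y^\circ\|/2$ for all of them.

Let $\tilde h_1,\tilde h_2$ be the convolutions of $h_1,h_2^\eta$ with the Gaussian law $\mathcal N(0,\delta^2I)$, where $\delta=\epsilon\|y^\circ\|/(4K\sqrt n)$. Their Hessians are averages of the original ones, so they lie between $0$ and $KI$ and satisfy (2) everywhere. Translating the Gaussian by $d$ changes it by at most $\|d\|/(2\delta)$ in total variation. These Hessians are therefore $K/(2\delta)$-Lipschitz. Each gradient changes by at most $K\delta\sqrt n$ under the convolution, so the minimizer moves by at most $2K\delta\sqrt n=\epsilon\|y^\circ\|/2$.

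Set
$$f_i=\tfrac m2\|\cdot\|^2+\frac{mN}{|V_t|}\tilde h_t\quad(i\in V_t,\ t=1,2),\qquad f_i=\tfrac m2\|\cdot\|^2\quad(i\notin V_1\cup V_2).$$
Then $F=Nm(\frac12\|\cdot\|^2+\tilde h_1+\tilde h_2)$. The claims follow from $m(1+K/\nu)=M$ and $\|y^*\|\le2\|y^\circ\|$. $\Box$

An accurate solution reveals one of the late pointers. Given $\hat y$, let $X_k(\hat a_k,\hat b_k)$ be a vector of the form $X_k(a,b)$ that is closest to block $k$ of $\hat y$.

**Lemma 3.5.** *If $\|\hat y-y^*\|\le\epsilon\|y^*\|$, then $\hat a_k=a_k$ for some $k$ with $T_0<k\le T$.*

*Proof.* Let $\Sigma=q\sum_{k\le T}x_k^2$. By (11), $x_k'\le x_k/2$, so $\|y^\circ\|^2\le\frac54\Sigma$. Lemma 3.4(ii) then gives
$$\|\hat y-y^\circ\|^2\le9\epsilon^2\|y^\circ\|^2<32\epsilon^2\Sigma .$$
On the other hand, (9) gives
$$\frac q4\sum_{T_0<k\le T}x_k^2=\frac{\rho^{2T_0}}{4(1+\rho^{2T_0})}\,\Sigma\ge32\epsilon^2\Sigma .$$
Hence some block $k>T_0$ of $\hat y$ is at distance less than $\sqrt q\,x_k/2$ from $X_k(a_k,b_k)$.

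If $a\ne a_k$, the words $c(a)$ and $c(a_k)$ differ in at least $q/2$ positions. Each such position contributes at least $2x_k^2$ to $\|X_k(a,b)-X_k(a_k,b_k)\|^2$. This distance is thus at least $\sqrt q\,x_k$, and so $\hat a_k=a_k$. $\Box$

We can now state the main result.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let A1 and (3) hold, and let*
$$n\ge C\,K^{2/\gamma}\,\Gamma\,\ln(BN\Gamma).\tag{12}$$
*Any protocol that uses $R$ rounds and is $\epsilon$-accurate on all instances satisfying A2–A4 has*
$$R>\frac1{30}\,\Delta\,K^{\theta/2}\ln\frac1\epsilon,\qquad\theta=\frac{\sqrt\omega-1}{\sqrt\omega+1}.$$
*The same holds if accuracy is required only on the instances that also satisfy the bounds of Lemma 3.4(iii).*

*Proof.* For large $C$, condition (12) gives $n\ge2qQT$. Give any additional coordinates the cost $\frac m2y_j^2$ at every node. Draw all maps $\alpha_k,\beta_k$ independently and uniformly, and use the costs of Lemma 3.4.

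Suppose that $R\le\Delta T_0$. Fix a seed for which the protocol succeeds on at least half of the inputs. Give the maps $\alpha_k$ to player 1 and the maps $\beta_k$ to player 2. Player 1 then knows every cost outside $V_2$, and player 2 knows every cost outside $V_1$.

One exchange simulates $\Delta$ rounds of the network. To see this, assume that both players know all messages of rounds $1,\dots,t$. By induction on $j\ge1$, player 1 can compute the messages sent up to round $t+j$ by every node at distance at least $j$ from $V_2$. Indeed, she knows the cost of such a node, and its neighbors are at distance at least $j-1$ from $V_2$. She can therefore compute all messages sent by $V_1$ up to round $t+\Delta$. Player 2 does the same for $V_2$. They exchange these messages, and each then computes the messages of the remaining nodes.

After $T_0$ exchanges, one of the players can compute the output $\hat y$. In one more exchange that player announces $\hat a_k$ for $T_0<k\le T$. By Lemma 3.5, at least one announced pointer is correct with probability at least $1/2$.

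Now apply Lemma 2.1 to the sequence $\alpha_1,\beta_1,\alpha_2,\dots,\alpha_T$, with $J=2T-1$ and $r=T_0+1$. Here $a_k=w_{2k-2}$, and $2k-2\ge2T_0>r$ for $k>T_0$. The players send at most $N^2\Delta T_0$ network messages, each taking fewer than $2^{B+1}$ values. So we may take $H_0=BN^3T+T\ln P$, and then $H_0+J\ln P\le4BN^3T\ln P$.

By a union bound and $\ln P\le\sqrt P$, the probability that some announced pointer is correct is at most
$$\frac{T}{2P}+T^2\sqrt{\frac{2BN^3T\ln P}{P}}\le\frac T{2P}+\sqrt{\frac{2BN^3T^5}{\sqrt P}}=\frac T{2P}+\frac14<\frac12 .$$
This is a contradiction. Hence $R>\Delta T_0$, and (9) completes the proof. $\Box$

## IV. Distributed computation with nearly diagonal Hessians

This section shows that two features of Theorem 3.1 are necessary: the exponent has to depend on $\omega$, and (2) cannot be replaced by row diagonal dominance. We count evaluations of $\nabla F$ in exact arithmetic. Each takes at most $2D$ rounds on a breadth-first spanning tree, with one vector per message. We assume $\epsilon\le1/2$.

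The first method combines coordinatewise bisection with nested proximal steps [26].

**Proposition 4.1.** *For every $\zeta>0$ there are $\omega>1$ and $C_\zeta$ such that, under A2 and A4, accuracy $\epsilon$ is reached with $C_\zeta(M/m)^\zeta\ln(1/\epsilon)$ evaluations of $\nabla F$.*

*Proof.* Fix $\Lambda\ge100$, and put $\delta=\Lambda^{-3}$ and $\omega=\sqrt{1+\delta}$. Say that a function has *range* $[\mu,\mu']$ if each of its Hessians $H$ satisfies $E\preceq H\preceq(1+\delta)E$ for some diagonal $E$ with entries in $[\mu,\mu']$. Such matrices $H$ form a closed convex set. Taking $E=\omega^{-1}\operatorname{diag}(H)$ shows that a multiple of $F$ has range $[1,M/m]$. We bound the cost of halving the distance to the minimizer.

First let $G$ have range $[1,\Lambda]$ and minimizer $\bar y$. Suppose we can compute $g(y)$ with $\|g(y)-\nabla G(y)\|\le\delta\Lambda\|y-\bar y\|$. Averaging the Hessian between $\bar y$ and $y$ gives
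$$g(y)=E(y-\bar y)+r,\qquad I\preceq E\preceq\Lambda I,\qquad\|r\|\le2\delta\Lambda\|y-\bar y\|,\tag{13}$$
with $E$ diagonal. Start at $y^0$, and let $d=\|y^0-\bar y\|$. Give coordinate $j$ the interval with center $y^0_j$ and half-length $|g_j(y^0)|$. Repeat the following step $k=\lceil\log_2(8\Lambda)\rceil$ times: evaluate $g$ at the vector of midpoints, and keep the left half of interval $j$ if $g_j\ge0$ and the right half otherwise.

By (13), the distance from $\bar y_j$ to its interval never exceeds the largest $|r_j|$ encountered. Also $\|g(y^0)\|\le2\Lambda d$. So all queries lie within $3\Lambda d$ of $\bar y$, and every $r$ has norm at most $6d/\Lambda$. The final vector of midpoints is within
$$2^{1-k}\Lambda d+6\sqrt{k+1}\,d/\Lambda\le d/2$$
of $\bar y$.

Now let $G$ have range $[1,t]$ with $t>\Lambda$, and put $\lambda=\Lambda-1$. The Moreau envelope
$$G_\lambda(y)=\min_w\Big\{G(w)+\tfrac\lambda2\|w-y\|^2\Big\}$$
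has the same minimizer $\bar y$ as $G$. Its Hessians are $(H^{-1}+\lambda^{-1}I)^{-1}$, with $H$ a Hessian of $G$, so it has range $[\lambda/\Lambda,\lambda]$. Its gradient is $\lambda(y-w_y)$, where $w_y$ attains the minimum, and $\|y-w_y\|\le\|y-\bar y\|$.

The first step therefore applies to $G_\lambda$, after scaling, if each $w_y$ is computed by $\lceil\log_2(1/\delta)\rceil$ halvings started from $y$. The function minimized by $w_y$ has, after scaling, range $[1,1+(t-1)/\Lambda]$.

Thus dividing $t-1$ by $\Lambda$ multiplies the cost by at most $c\ln^2\Lambda$, for an absolute constant $c$. One halving for $F$ costs at most
$$(c\ln^2\Lambda)^2\,(M/m)^{\ln(c\ln^2\Lambda)/\ln\Lambda}$$
evaluations. Choose $\Lambda$ so large that the exponent is at most $\zeta$, and perform $\lceil\log_2(1/\epsilon)\rceil$ halvings from $y=0$. $\Box$

The second result is a variant of the classical maximum norm argument for Jacobi iterations [25].

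**Proposition 4.2.** *Let A2 hold. Suppose that every local Hessian satisfies $\sum_{l\ne j}|H_{jl}|\le\vartheta H_{jj}$ for all $j$, with $0\le\vartheta<1$. Then accuracy $\epsilon$ is reached with $O\big((1-\vartheta)^{-1}\ln(nM/(m\epsilon))\big)$ evaluations of $\nabla F$.*

*Proof.* The hypothesis passes to sums and averages, so $\nabla F(y)=H(y-y^*)$ for a matrix $H$ that satisfies it. Suppose that $\|y-y^*\|_\infty\le d$. Whenever $|y_j-y_j^*|>\vartheta d$, the $j$-th entry of $\nabla F(y)$ has the sign of $y_j-y_j^*$. Hence
$$y^+=y-\tfrac{1-\vartheta}2\,d\,\operatorname{sign}\nabla F(y)$$
satisfies $\|y^+-y^*\|_\infty\le\frac{1+\vartheta}2d$. Start from $y=0$ with $d=\|\nabla F(0)\|/(Nm)$, which lies between $\|y^*\|$ and $(M/m)\|y^*\|$, and iterate. $\Box$

## V. Performance analysis: optimality and comparison with existing methods

### A. Optimality of accelerated gradient methods

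Let $K\ge2000$ and $\omega\ge\ln^2K$. Then $1-\theta\le2/\ln K$, so $K^\theta\ge K/e^2$ and the first condition in (3) holds. Also $K^{2/\gamma}=O(K^2)$. Theorem 3.1 gives
$$R>\frac1{82}\,\Delta\sqrt K\,\ln\frac1\epsilon,\tag{14}$$
in a dimension of order $K^{5/2}$ up to logarithmic factors.

On an arbitrary graph, take for $V_1$ and $V_2$ two single nodes at distance $D$. By Lemma 3.4(iii), the condition number of $F$ is at most $\kappa=2K+1$. Theorem 3.1 then reads $\Omega(D\kappa^{\theta/2}\ln(1/\epsilon))$, and (14) reads $\Omega(D\sqrt\kappa\ln(1/\epsilon))$. The restarted accelerated gradient method [22] attains the latter bound. It is therefore optimal on every graph, up to an absolute constant.

The comparison also holds in finite precision. Each accelerated step is a Lipschitz map with an absolute constant, so rounding errors grow at most geometrically in the number of steps. On our instances $\|\nabla f_i(0)\|\le3M\|y^*\|$, because $\nabla\tilde h_1(0)=0$ and $\nabla F(y^*)=0$. Polynomially many bits per entry therefore suffice.

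On paths and square grids we can take two opposite thirds of the graph. Then $\nu=1/3$ and $\Delta=\Omega(D)$, and the bounds hold with the local condition number $M/m$ in place of $\kappa$. On a path with the weight matrix $W$ used in the experiments of [1], the smallest positive eigenvalue $\lambda_2$ of $I-W$ is of order $N^{-2}$. So (14) becomes
$$\Omega\Big(\sqrt{\frac{M}{m\lambda_2}}\;\ln\frac1\epsilon\Big).$$
This is the rate of the gossip methods in [10], [11].

### B. Consequences for second order methods

Under A4, Jacobi scaling reduces the condition number of $\nabla^2F(y)$ to at most $\omega^2$. Chebyshev iteration then computes a Newton direction with forcing term $\eta$ in $O(D\omega\ln(\kappa/\eta))$ rounds, inverting only diagonal entries. In particular, quadratic problems satisfying A4 need only $O(D\omega\ln(\kappa/\epsilon))$ rounds. For $\omega=9$, for example, quadratics need logarithmically many rounds in $\kappa$, while general costs need $\Omega(D\kappa^{1/4}\ln(1/\epsilon))$. No improvement of the linear solver can close this gap.

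Condition (12) allows $B$ to grow exponentially with $n$. The theorem therefore covers finite precision implementations of INDO, ESOM and Newton's method with full Hessian exchange. It also covers exact local minimization and the exchange of derivative tensors of any fixed order. Some limit on $B$ is needed, since otherwise the nodes could transmit their entire costs.

The theorem is consistent with fast local convergence [5], [6] and with bounds that depend polynomially on $L$ [8]. Our instances depend on $\epsilon$, and their constant $L\|y^*\|/m$ is polynomial in $n$, $M/m$ and $1/\epsilon$. What is excluded is a global bound that is polylogarithmic in these quantities.

## VI. Conclusions

Nearly diagonal Hessians make every Newton system easy, but they do not remove the condition number from the communication cost of consensus optimization. For every fixed $\omega>1$, all protocols need a positive power of $\kappa$ rounds, even with exponentially long messages. For $\omega\ge\ln^2\kappa$, the round complexity is $\Theta(D\sqrt\kappa\ln(1/\epsilon))$, the same as with gradients alone.

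For fixed $\omega$, the optimal exponent lies between $\theta/2$ and $1/2$, and it tends to zero as $\omega\to1$. We have not found its exact value. Our costs are worst-case constructions in high dimension, so narrower families such as logistic losses may admit faster methods.

## Appendix

**Proof of Lemma 2.1.** Pad the protocol with empty exchanges. In exchange $k$, let the owner of $g_k$ also announce $w_k$. She can do so because $w_{k-1}$ is already public. Let $\Pi_k$ be the extended transcript after $k$ exchanges. Any function of the full extended transcript has entropy at most $\bar H=H_0+J\ln P$, in nats.

Given $\Pi_k$, the inputs of the two players are independent. This is because they are independent initially, and the inputs that produce a given transcript form a product set.

Let $\delta_k$ be the expected total variation distance between the law of $w_{k+1}$ given $\Pi_k$ and the uniform law. Then $\delta_0=0$. We claim that, for $k+2\le J$,
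$$\delta_{k+1}\le\delta_k+\sqrt{\bar H/(2P)}.\tag{15}$$

Let $Y$ consist of $\Pi_k$ and the message sent in exchange $k+1$ by the owner of $g_{k+2}$. The other message of that exchange includes $w_{k+1}$, and it is a function of $\Pi_k$ and the other player's input. Conditional independence gives two facts:

1. The law of $g_{k+2}$ given $\Pi_{k+1}$ equals its law given $Y$.
2. The law of $w_{k+1}$ given $Y$ equals its law given $\Pi_k$.

Let $t_Y(i)\in[0,1]$ be the total variation distance between the law of $g_{k+2}(i)$ given $Y$ and the uniform law. By the two facts,
$$\delta_{k+1}=\mathbb E\,t_Y(w_{k+1})\le\delta_k+\frac1P\sum_{i=1}^P\mathbb E\,t_Y(i).$$
The values $g_{k+2}(i)$ are independent, so their mutual informations with $Y$ satisfy
$$\sum_iI(g_{k+2}(i);Y)\le I(g_{k+2};Y)\le\bar H.$$
The inequalities of Pinsker and Jensen now bound the last average by $\sqrt{\bar H/(2P)}$. This proves (15).

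For $j>r$, the guess $\hat w$ is a function of $\Pi_{j-1}$. Hence
$$\Pr(\hat w=w_j)\le\frac1P+\delta_{j-1}\le\frac1P+J\sqrt{\frac{\bar H}{2P}}.\qquad\Box$$
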